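# Oscillatory versus persistent memory on Markov channels with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two-state Markov channels with additive noise that differ only in the sign of their memory. When all transition probabilities are positive, we prove that oscillatory memory gives a capacity and a random-coding exponent at least as large as persistent memory. We also determine exactly when the capacities coincide. For a Gilbert–Elliott channel with distinct error probabilities, this happens only if the states are equally likely and the error probabilities add up to one. The proof uses reflection positivity and gives a comparison principle for any number of states. For weak memory and equally likely states we also order the Gilbert–Elliott decoding thresholds of $(2,K)$-regular LDPC codes. On asymmetric channels with uniform inputs, the order of the information rates can be reversed.

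## Introduction

Errors on a radio link or a storage medium are seldom independent. They are commonly described by finite-state Markov channels, in which a hidden Markov chain selects the noise level. The basic example is the Gilbert–Elliott channel (GEC) [1], which switches between two binary symmetric channels. The second eigenvalue $\mu$ of its transition matrix is called the memory. The memory is *persistent* if $\mu>0$ and *oscillatory* if $\mu<0$.

The capacity of such a channel is determined by the entropy rate of a hidden Markov process [2,3], for which no closed form is known. Much work has therefore gone into expansions [4,5], bounds [6,7] and numerical evaluation [8]. Exact comparisons go back to Mushkin and Bar-David [9], who showed that the capacity of the GEC grows with $|\mu|$ when the sign of $\mu$ is fixed. Their argument was extended to low-density parity-check (LDPC) decoding [10] and to information rates with many states [11]. These proofs degrade a channel by adding noise or by restarting its chain at random times. A restart shrinks $\mu$ but cannot change its sign.

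The sign appears in the work of Neri and Skantzos [12] on LDPC codes. They introduced a channel $\mathcal T_Z$ that switches between two complementary Z-channels. With equally likely states, they found its decoding thresholds to be even in $\mu$. This suggests a question which, to our knowledge, has not been asked: *when are the memories $\mu$ and $-\mu$ equally valuable, and which is better otherwise?* The state correlations of the two chains have the same magnitude at every distance, so neither is an obvious favourite.

Our approach borrows two ideas from statistical mechanics. One is the method of repeated reflections for lattice spin systems [13]. The other is the expansion of an entropy in moments of messages, familiar from interpolation bounds on diluted systems [14,15]. The favourable sign of that expansion for antiferromagnetic couplings is used in [16]. Here the expansion shows that the entropy of a hidden Markov process is reflection positive across an oscillatory transition.

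In this letter we answer the question for the capacity of all two-state channels with additive noise on a finite alphabet and positive transition probabilities. Oscillatory memory is never worse, and equality forces a mirror symmetry between the states, of the kind that $\mathcal T_Z$ has. The inequality holds for all Rényi entropy rates of order $0<\alpha\le1$, and has counterexamples for every $\alpha>1$. We end with consequences for LDPC codes and for the asymmetric channels of [12].

## Definitions

The states $s_1,s_2,\dots$ form a stationary Markov chain on a finite set, with stationary law $\pi>0$. They are unobserved and independent of the input. Given the states, the noise symbols $z_i$ are independent, with laws $w_{s_i}$ on a finite abelian group $\mathcal A$. The channel adds $z_i$ to the $i$-th input. We keep $\pi$ and the laws $w_s$ fixed and write the transition matrix as
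$$\mathcal W(s'|s)=\pi(s')\,[1+L(s,s')]. \tag{1}$$
We call $L$ the *memory kernel*.

Let $H_\alpha=(1-\alpha)^{-1}\log\sum_{\mathbf z}\Pr(\mathbf z)^\alpha$ be the Rényi entropy of a noise block, with $H_1$ the Shannon entropy. Let $h_\alpha(L)$ be its limit per symbol. The capacity [3,9] and Gallager's function for uniform inputs [17] are
$$C=\log|\mathcal A|-h_1,\qquad E_0(\tau)=\tau\big[\log|\mathcal A|-h_{1/(1+\tau)}\big]\quad(\tau\ge0). \tag{2}$$
The random-coding exponent at rate $R$ is $\max_{0\le\tau\le1}[E_0(\tau)-\tau R]$. Our statements about $h_\alpha$ do not use the group structure of $\mathcal A$.

We call a chain *oscillatory* if it is reversible, its transition probabilities are positive, and its eigenvalues other than $1$ are nonpositive. Equivalently, its kernel is $-Q$, where $Q$ is symmetric positive semidefinite, $Q\pi=0$, and $\gamma\equiv\max_sQ(s,s)<1$. A kernel $L$ is *dominated* by $Q$ if
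$$(\xi^TL\eta)^2\le(\xi^TQ\xi)(\eta^TQ\eta)\quad\text{for all real vectors }\xi,\eta. \tag{3}$$
For such $L$, (1) is a positive transition matrix with stationary law $\pi$. It need not be reversible. The choice $L=Q$ changes the sign of every nontrivial eigenvalue of the oscillatory chain.

For two states $G,B$, let $b=\mathcal W(B|G)$ and $g=\mathcal W(G|B)$. As in [9,12], the memory is $1-g-b$ and the good-to-bad ratio is $\rho=g/b$. Put $\sigma(B)=\sqrt\rho$ and $\sigma(G)=-1/\sqrt\rho$, so that $\sigma$ has mean $0$ and variance $1$. The chain with memory $\nu$ has kernel $\nu\sigma(s)\sigma(s')$, and we write $h_\alpha(\nu)$ and $C(\nu)$. We compare $\nu=\pm\mu$ in the range
$$0<\mu<\min(\rho,1/\rho), \tag{4}$$
which is exactly where both chains have positive transition probabilities.

Finally, let $w=\sum_s\pi(s)w_s$ and ignore symbols with $w(z)=0$. Define numbers $t_z$ and a measure $\omega_\alpha$ by
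$$w_s(z)=w(z)\,[1+t_z\sigma(s)],\qquad \omega_\alpha=\sum_zw(z)^\alpha\,\delta_{t_z}. \tag{5}$$
Note that $\sum_zw(z)t_z=0$. A measure is *symmetric* if it is invariant under $t\mapsto-t$. The GEC has $\mathcal A=\{0,1\}$ and $w_s(1)=p_s$.

## Reflection Inequalities

Fix $0<\alpha\le1$ and an oscillatory kernel $-Q$. Choose vectors $x_s$ spanning a Euclidean space, with $Q(s,s')=x_s\cdot x_{s'}$. Then $|x_s|^2\le\gamma$ and $\sum_s\pi(s)x_s=0$. By (3), every dominated kernel has the form
$$L(s,s')=-(Ux_s)\cdot x_{s'},\qquad\|U\|\le1 .$$
The kernel $-Q$ corresponds to $U=1$.

A *segment* $A$ is a finite chain started from $\pi$, in which each step uses some kernel dominated by $Q$. We write $\Pr_A$ for the law of its noise and $H(A)$ for the entropy $H_\alpha$ of that law. The time reversal $A^*$ is again a segment. We denote a single site by $\bullet$, and the segment obtained by joining $A$ to $A'$ with kernel $L$ by $A[L]A'$.

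Let $x_A(\mathbf z)$ be the conditional mean of $x_s$ at the last site of $A$, given the noise $\mathbf z$ of $A$. This is the message that $A$ sends along the chain. By (1), the noise of $A[L]A'^*$ has the law
$$\Pr\nolimits_A(\mathbf z)\,\Pr\nolimits_{A'}(\mathbf z')\,(1-v),\qquad v=Ux_A(\mathbf z)\cdot x_{A'}(\mathbf z'),\quad|v|\le\gamma. \tag{6}$$

Define coefficients $d_k$ by the expansions
$$(1-v)^\alpha=1-\sum_{k\ge1}d_kv^k\quad(\alpha<1),$$
$$v+(1-v)\log(1-v)=\sum_{k\ge1}d_kv^k\quad(\alpha=1).$$
In both cases $\sum_kd_k=1$. All $d_k$ are positive, except that $d_1=0$ when $\alpha=1$. We attach to $A$ the sequence $a(A)$ of moment tensors, with a semidefinite inner product:
$$a_k(A)=\frac{\sum_{\mathbf z}\Pr_A(\mathbf z)^\alpha\,x_A(\mathbf z)^{\otimes k}}{\sum_{\mathbf z}\Pr_A(\mathbf z)^\alpha},\qquad \langle a,a'\rangle=\sum_{k\ge1}d_k\,a_k\cdot a'_k .$$
Then $\|a(A)\|^2\le\gamma$. The matrix $U$ acts on such sequences by $(Ua)_k=U^{\otimes k}a_k$, and $\|Ua\|\le\|a\|$.

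Write $a=a(A)$ and $a'=a(A')$. Inserting the expansions into the entropy of (6) gives
$$H(A[L]A'^*)=H(A)+H(A')-\Phi(\langle Ua,a'\rangle). \tag{7}$$
Here $\Phi(t)=-\log(1-t)/(1-\alpha)$ for $\alpha<1$. For $\alpha=1$ we have $\Phi(t)=t$, because $v$ has mean zero under $\Pr_A\times\Pr_{A'}$. The last term of (7) is bounded by $\Phi(\gamma)$ in modulus. Thus $H$ is additive up to a constant, and the limits $h_\alpha(L)$ exist.

Let $\mathcal R(A)=H(A[-Q]A^*)$ be the entropy of $A$ joined to its mirror image by an oscillatory step.

**Lemma 1.** *For all segments $A,A'$ and every $L$ dominated by $Q$,*
$$2H(A[L]A'^*)\ \ge\ \mathcal R(A)+\mathcal R(A')+\tfrac12\|Ua-a'\|^2 .$$

*Proof.* Since $\|Ua\|\le\|a\|$,
$$\langle Ua,a'\rangle\le\tfrac12\big(\|a\|^2+\|a'\|^2\big)-\tfrac12\|Ua-a'\|^2 .$$
On $(-1,1)$ the function $\Phi$ is convex and $\Phi'\ge\frac12$. Hence
$$2\Phi(\langle Ua,a'\rangle)\le\Phi(\|a\|^2)+\Phi(\|a'\|^2)-\tfrac12\|Ua-a'\|^2 .$$
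Now use (7), which also gives $\mathcal R(A)=2H(A)-\Phi(\|a\|^2)$. ∎

We next repeat the reflection. Let $S_n$ be the segment of $n$ sites in which every step uses $L$.

**Lemma 2.** *For every $L$ dominated by $Q$,*
$$h_\alpha(L)-h_\alpha(-Q)\ \ge\ \tfrac14\liminf_{n\to\infty}\big\|Ua(S_n)-a(S_{n+1}[-Q]\bullet)\big\|^2 . \tag{8}$$

*Proof.* Fix $n$. Put $A_0=S_n$, $A_1=S_{n+1}$, and $A_{j+1}=A_j[-Q]\bullet$ for $j\ge1$. Cutting $A_j[-Q]A_j^*$ one step to the left of its centre gives
$$A_j[-Q]A_j^*=A_{j-1}[L_j]A_{j+1}^*\qquad(j\ge1),$$
where $L_1=L$ and $L_j=-Q$ for $j\ge2$. By Lemma 1, $\mathcal R(A_j)$ is therefore concave in $j$. By (7), $\mathcal R(A_j)/j\to2h_\alpha(-Q)$. Every increment of a concave sequence is at least its limiting slope, so $\mathcal R(A_2)-\mathcal R(A_1)\ge2h_\alpha(-Q)$.

Applying Lemma 1 at $j=1$ and keeping its last term, we get
$$\mathcal R(S_{n+1})-\mathcal R(S_n)\ge2h_\alpha(-Q)+\tfrac12\|Ua(A_0)-a(A_2)\|^2 .$$
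Average over $n$ and use $\mathcal R(S_n)/n\to2h_\alpha(L)$. ∎

## Stationary Message Densities

To decide when the right side of (8) vanishes we specialise to two states and assume (4). Exchanging the names of the states if necessary, let $\beta=\sqrt\rho\ge1$. Then $\sigma^2=1+\theta\sigma$ with $\theta=\beta-1/\beta$.

We represent functions of the state in the orthonormal basis $(1,\sigma)$ of $L^2(\pi)$. A law under which $\sigma$ has mean $x\in\mathcal I=[-1/\beta,\beta]$ has density $(1,x)^T$. Multiplication by $1+t\sigma$, a step with memory $\nu$, and the reflection $x\mapsto-x$ are given by
$$D(t)=\begin{pmatrix}1&t\\t&1+\theta t\end{pmatrix},\qquad P_\nu=\begin{pmatrix}1&0\\0&\nu\end{pmatrix},\qquad J=P_{-1}.$$
An observation with $t_z=t$ thus changes the mean $y$ into
$$F(t,y)=\frac{t+y+\theta ty}{1+ty}.$$
In the interior of $\mathcal I$, the increasing function $\psi(y)=\log\frac{1+\beta y}{1-y/\beta}$ satisfies $\psi(F(t,y))=\psi(t)+\psi(y)$. If $t$ is an endpoint of $\mathcal I$ and $y$ is interior, then $F(t,y)=t$.

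Suppose a matrix $M$ satisfies $M(1,x)^T=c_M(x)\,(1,f_M(x))^T$, with $c_M>0$ on the support of a measure $\lambda$. We let $M_*\lambda$ be the image of $c_M^\alpha\lambda$ under $f_M$. Then $(MM')_*=M_*M'_*$. Consider the distribution of the conditional mean of $\sigma$ at the end of a segment, with weights $\Pr_A(\mathbf z)^\alpha$. Appending a site with memory $\nu$ transforms it by
$$T_\nu=\sum_zw(z)^\alpha\,(D(t_z)P_\nu)_*,\qquad\text{and}\quad T_{-\nu}=T_\nu J_* . \tag{9}$$
For $|\nu|\le\mu$ this operator acts on measures on $[-\beta,\beta]$, because (4) places $\nu x$ in the interior of $\mathcal I$.

We use the Ruelle–Perron–Frobenius theorem in the following form [18]. Take finitely many strict contractions of a compact metric space, each with a positive Lipschitz weight, and let $T\lambda$ be the sum of the weighted images of $\lambda$. Then $Tu=\Lambda u$ for some probability measure $u$ and some $\Lambda>0$. Moreover, $\Lambda^{-n}T^n\lambda$ converges weakly to a positive multiple of $u$ for every nonzero finite measure $\lambda\ge0$.

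The theorem applies to $T_\nu$, for $\nu\ne0$ and any $\alpha>0$, with the metric $|\psi(\nu x)-\psi(\nu x')|$. Indeed, an observation is a translation in the coordinate $\psi$ or a constant map, and a positive transition matrix is a strict contraction in that coordinate. We denote the resulting pair by $u_\nu,\Lambda_\nu$. For $\alpha=1$, $u_\nu$ is Blackwell's measure [2].

**Lemma 3.** *Assume (4) and $w_G\ne w_B$. If $u=u_\mu$ is symmetric, then $\rho=1$ and $\omega_\alpha$ is symmetric.*

*Proof.* First let $\rho=1$. For $0\le\zeta\le\alpha$ put $\chi_\zeta(x)=(1+x)^\zeta(1-x)^{\alpha-\zeta}$, with $0^0=1$. Since $(1+ty)^\alpha\chi_\zeta(F(t,y))=\chi_\zeta(t)\chi_\zeta(y)$,
$$\Lambda_\mu\int\chi_\zeta\,du=\int\chi_\zeta\,d\omega_\alpha\int\chi_\zeta(\mu x)\,u(dx).$$
The two integrals over $u$ are invariant under $\zeta\to\alpha-\zeta$, and the last one is positive. Hence $\int[\chi_\zeta(t)-\chi_\zeta(-t)]\,\omega_\alpha(dt)=0$. As functions of $\zeta\in(0,\alpha)$, the $\chi_\zeta(t)$ are linearly independent for distinct $t\in(-1,1)$ and vanish for $t=\pm1$. So $\omega_\alpha$ is symmetric on $(-1,1)$. Taking $\zeta=\alpha$ shows that its masses at $\pm1$ also agree.

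Now let $\rho>1$, so that $\theta>0$. We derive a contradiction from the structure of $u$ near $r=\max\operatorname{supp}u$.

*(i) The edge of the support.* Let $t_1>\dots>t_\ell$ be the atoms of $\omega_\alpha$. Since $w_G\neq w_B$, we have $t_1>0>t_\ell$. Write $P=P_\mu$. The eigenvalue equation reads
$$u=\sum_iM_{i*}u,$$
where $M_i$ is a positive multiple of $D(t_i)P$. The maps $f_i(x)=F(t_i,\mu x)$ are nondecreasing, and $f_1>\dots>f_\ell$. Hence $f_1(r)=r>f_2(r)$.

The support of $u$ is a symmetric subset of $\mathcal I$, so $r\le1/\beta<\beta$. This excludes $t_1=\beta$, and so $f_1$ is strictly increasing.

Put $u'=\sum_{i\ge2}M_{i*}u$. Then $u\ge\sum_{j\ge0}M_{1*}^ju'$. The iterates of $f_1$ approach $r$ exponentially fast, so the $j$-th term has mass at least a positive constant times $c_{M_1}(r)^{\alpha j}$. It follows that $c_{M_1}(r)<1$. Since $u\{r\}=c_{M_1}(r)^\alpha u\{r\}$, there is no atom at $r$. In particular $r>0$, and $u((x,r))>0$ for all $x<r$.

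By symmetry there is no atom at $-r$, which excludes $t_\ell=-1/\beta$. Thus all $D(t_i)$ are positive definite and all $f_i$ are strictly increasing.

Symmetry also gives a second decomposition,
$$u=\sum_i\bar M_{i*}u,\qquad\bar M_i=JM_{\ell+1-i}J .$$
Its maps satisfy $\bar f_1>\dots>\bar f_\ell$ and $\bar f_1(r)=r$. Both $f_1$ and $\bar f_1$ are increasing and their iterates converge to $r$. They therefore move every $x\in[-r,r)$ strictly upwards.

*(ii) The local symmetries commute.* Let $e=(1,r)^T$. Let $\Gamma$ be the group of matrices $M$ such that $\det M>0$, $Me$ is a positive multiple of $e$, and $M_*$ preserves $u$ locally at $r$. It contains $M_1$ and $\bar M_1$.

A commutator $M$ of elements of $\Gamma$ has $Me=e$ and $\det M=1$. Hence, for some real $k$,
$$M(1,x)^T=(1,x)^T+k(r-x)e .$$
If $k\ne0$, we may assume $k>0$ by inverting $M$. Then $c_M(x)>1$ and $x<f_M(x)<r$ for $x<r$. For $x$ close to $r$ this gives
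$$u\big((f_M(x),r)\big)=\int_{(x,r)}c_M^\alpha\,du>u\big((x,r)\big),$$
which is impossible. So $\Gamma$ is abelian.

*(iii) A third local symmetry.* Put $\bar u'=\sum_{i\ge2}\bar M_{i*}u$. We have $u'=u-M_{1*}u$ and $\bar u'=u-\bar M_{1*}u$. Since $M_1$ and $\bar M_1$ commute,
$$\bar M_{1*}u'-u'=M_{1*}\bar u'-\bar u' .$$
The support of the left side has maximum $\bar f_1(f_2(r))>f_2(r)$, and near that point the left side equals $(\bar M_1M_2)_*u$. Likewise, the right side equals $(M_1\bar M_2)_*u$ near the maximum of its support. Therefore $\Gamma$ contains
$$N=(M_1\bar M_2)^{-1}\bar M_1M_2=(\bar M_1^{-1}\bar M_2)^{-1}(M_1^{-1}M_2).$$

The matrix $D(t_1)^{-1}D(t_2)$ represents multiplication by a positive nonconstant function. Hence $M_1^{-1}M_2=P^{-1}VP$, where $V$ is positive definite and proportional to some $D(t)$ with $t\neq0$. In the same way $\bar M_1^{-1}\bar M_2=P^{-1}\bar VP$, where $\bar V$ is proportional to some $JD(t')J$. If $V$ and $\bar V$ were proportional, their entries would give $t=-t'$ and $\theta t=\theta t'$, so $t=0$. Thus $N=P^{-1}\bar V^{-1}VP$ is not scalar.

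*(iv) The contradiction.* The matrix $N$ is self-adjoint for the positive definite form $PVP$. It therefore has a second eigenvector $e'$, with a different eigenvalue, and $e'^TPVPe=0$.

By (ii), $e'$ is also an eigenvector of $M_1$. This matrix is not scalar and is self-adjoint for the form $P$, so $e'^TPe=0$.

The vectors $VPe$ and $e$ are both orthogonal to $Pe'$, so they are parallel. Equivalently, $D(t_2)Pe$ is parallel to $D(t_1)e$, that is, $f_2(r)=F(t_1,r)$. But $f_2(r)<r=F(0,r)<F(t_1,r)$. ∎

## Results

Lemma 2 and (2) immediately give a comparison principle for any number of states.

**Theorem 1.** *Let $-Q$ be the kernel of an oscillatory chain, and let $L$ be dominated by $Q$. For all noise laws $w_s$ and all $0<\alpha\le1$,*
$$h_\alpha(-Q)\le h_\alpha(L).$$
*Hence the capacity, Gallager's function and the random-coding exponent of the additive-noise channel with kernel $-Q$ are at least those of the channel with kernel $L$.*

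For two states we also obtain every case of equality.

**Theorem 2.** *Consider two states with $w_G\ne w_B$. Let $0<\mu<\min(\rho,1/\rho)$ and $0<\alpha\le1$. Then*
$$h_\alpha(-\mu)\le h_\alpha(\mu),$$
*with equality if and only if $\rho=1$ and $\omega_\alpha$ is symmetric. In particular, a GEC with $p_G\ne p_B$ satisfies*
$$C(-\mu)>C(\mu)\quad\text{and}\quad E_0(\tau;-\mu)>E_0(\tau;\mu)\ \text{ for all }\tau>0,$$
*unless $\rho=1$ and $p_G+p_B=1$, in which case these are equalities.*

*Proof.* The inequality is Theorem 1 with $L=Q=\mu\sigma\sigma^T$. Here $x_s=\sqrt\mu\,\sigma(s)$ and $U=-1$.

Suppose equality holds, and write $u=u_\mu$. Up to the factors $\mu^{k/2}$, the two sequences in (8) converge to the moments of $J_*u$ and of the normalised measure $T_{-\mu}u$. These moments must therefore agree. (For $\alpha=1$ the norm ignores the first moments, but both vanish.) The measures have compact support, so $T_{-\mu}u\propto J_*u$.

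By (9), also $T_{-\mu}J_*u=T_\mu u\propto u$. The normalised iterates $T_{-\mu}^nu$ thus alternate between $u$ and $J_*u$. Since they converge, $u$ is symmetric, and Lemma 3 applies.

Conversely, let $\rho=1$ and let $\omega_\alpha$ be symmetric. We have
$$\Pr(\mathbf z)=\prod_iw(z_i)\cdot\mathbb E\prod_i[1+t_{z_i}\sigma(s_i)].$$
So $H_\alpha$ is determined by $w$ and by the distribution of the last factor under $\omega_\alpha^{\otimes n}$. Changing the signs of $t_{z_i}$ and $\sigma(s_i)$ at all even sites preserves this distribution and turns $\mu$ into $-\mu$.

For the GEC, $\omega_\alpha$ has two atoms, with $w(0)t_0+w(1)t_1=0$. It is symmetric exactly when $w(1)=\frac12$. For $\rho=1$ this means $p_G+p_B=1$. ∎

*Weak memory.* For $\alpha=1$ the measure $u_\nu$ has mean zero. Expanding $u_\nu=T_\nu u_\nu$ in $\nu$ therefore gives
$$\int x^k\,du_\nu=m_k+O(\nu^2),\qquad m_k=\sum_zw(z)t_z^k. \tag{10}$$
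By (7), $h_1(\nu)=h_1(0)-\sum_{k\ge2}\frac{(-\nu)^k}{k(k-1)}\,m_k\int x^kdu_\nu$. Hence
$$C(-\mu)-C(\mu)=\tfrac13m_3^2\,\mu^3+O(\mu^4).$$

For $\alpha\ne1$ we have $h_\alpha(\nu)=(1-\alpha)^{-1}\log\Lambda_\nu$, where $\Lambda_\nu=\iint(1+\nu tx)^\alpha\,\omega_\alpha(dt)\,u_\nu(dx)$. The mean of $u_\nu$ is $\bar t+O(\nu)$, with $\bar t$ the mean of the normalised measure $\omega_\alpha$. Thus
$$h_\alpha(\nu)=h_\alpha(0)+\frac{\alpha}{1-\alpha}\,\bar t^{\,2}\,\nu+O(\nu^2).$$
For a GEC with $p_G\ne p_B$ and $w(1)\ne\frac12$ one has $\bar t\neq0$. The gain in Gallager's function is then of first order in $\mu$. For every $\alpha>1$ the inequality is reversed at small $\mu$, so the range $\alpha\le1$ cannot be enlarged.

*Asymmetric channels.* For the binary channels of [12] with independent uniform inputs $X$ and outputs $Y$, the information rate is
$$I=\log2+h_1[Y]-h_1[X,Y].$$
Both entropy rates belong to hidden Markov processes, so Theorem 2 applies to each. Take $\rho=1$. For $\mathcal T_Z$, flipping the input and the output exchanges the two states. Both measures $\omega_1$ are therefore symmetric, and $I$ is even in $\mu$.

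Suppose instead that both states are Z-channels that corrupt the same input symbol, with probabilities $q_G<q_B$ and $q_G+q_B=1$. For the pair $(X,Y)$, the measure $\omega_1$ has mass $\frac12$ at $0$ and mass $\frac14$ at each of $\pm(q_B-q_G)$, so it is symmetric. The output $Y$ is binary with probabilities $\frac14$ and $\frac34$, so its measure is not symmetric. Hence
$$I(\mu)>I(-\mu)\qquad\text{for all }0<\mu<1 .$$
On these channels persistent memory is strictly better. They include the point $q_G=0.16$, $q_B=0.84$ in the table of [12].

*LDPC codes.* On a binary channel with stationary ergodic additive noise, LDPC codes of bounded column weight achieve any given rate below capacity under optimal decoding [19]. So whenever Theorem 2 is strict for a GEC, some such codes are reliable at memory $-\mu$ at a rate that no code achieves at memory $\mu$.

For weak memory the advantage also appears in an iterative threshold. Consider density evolution for $(2,K)$-regular codes on the GEC [10,12], with the chain messages run to convergence in every iteration. Let $p_B^*(\nu)$ be the supremum of those $p_B\in[p_G,\frac12]$ for which the error probability tends to zero. Put $\varphi(p)=2\sqrt{p(1-p)}$.

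**Theorem 3.** *Let $K\ge3$, and let $p_0<\frac12$ solve $(K-1)\varphi(p_0)=1$. Fix $\rho=1$ and $0<p_G<p_0$. Then $p_B^*(-\mu)>p_B^*(\mu)$ for all sufficiently small $\mu>0$.*

*Proof.* All estimates below are uniform in $p_B\in[p_G,\frac12]$. Define
$$p(\mathbf z)=\Pr(z_0=1\mid z_i,\ i\ne0),\qquad\mathcal B(\nu)=\mathbb E\,\varphi(p(\mathbf z)).$$
Each step of the chain contracts log-odds by a factor $|\nu|$. Changing $z_i$ therefore changes $p(\mathbf z)$ by $O(|\nu|^{|i|})$. In particular $\mathcal B$ is a uniform limit of finite-window approximations, and is continuous in $p_B$.

We first show that decoding fails if $(K-1)\mathcal B>1$. Revealing the other noise symbols to the chain can only improve its message. The recursion then becomes that of a memoryless symmetric channel with Bhattacharyya parameter $\mathcal B$. By the stability condition [20], it does not converge to zero error when $(K-1)\mathcal B>1$.

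Next we show that, for small $|\nu|$, decoding succeeds if $(K-1)\mathcal B<1$. Let $x$ and $y$ be the Bhattacharyya parameters of the messages entering and leaving a check. The standard bound $y\le1-(1-x)^{K-1}$ [20] gives
$$x\ge\frac y{K-1}+\frac{(K-2)\,y^2}{2(K-1)^2}. \tag{11}$$
The chain observes each $z_i$ through a symmetric channel with Bhattacharyya parameter $y^2$. The corresponding hard decisions $\hat z_i$ err with probability at most $y^2$. The message of the chain at site $0$ is that of a binary symmetric channel with known crossover probability $\hat p$, the conditional mean of $p(\mathbf z)$ given the observations at the other sites. Hence
$$\mathbb E|\hat p-p(\mathbf z)|\le2\,\mathbb E|p(\hat{\mathbf z})-p(\mathbf z)|=O(|\nu|y^2).$$
Since $\varphi$ is Lipschitz on $[p_G,\frac12]$, the next value of $x$ is
$$y\,\mathbb E\varphi(\hat p)\le\mathcal By+O(|\nu|y^3).$$
Comparison with (11) shows that $x$ tends to zero geometrically.

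It remains to compare $\mathcal B(\pm\mu)$. Put $\bar p=(p_B+p_G)/2$ and $\delta=(p_B-p_G)/2$. Combining the messages $x_1,x_2$ from the two halves of the chain gives
$$p(\mathbf z)=\bar p+\delta\,\frac{\nu(x_1+x_2)}{1+\nu^2x_1x_2}.$$
Their joint law is $(1+\nu^2x_1x_2)\,u_\nu(dx_1)u_\nu(dx_2)$, with $\alpha=1$. By (10) and Taylor's formula,
$$\mathcal B(\nu)=\varphi(\bar p)+\varphi''(\bar p)\,\delta^2m_2\,\nu^2+\tfrac13\varphi'''(\bar p)\,\delta^3m_3\,\nu^3+O(\nu^4).$$
It follows that $p_B^*(\nu)\to2p_0-p_G\in(p_G,\frac12)$ as $\nu\to0$. Near this limit,
$$\varphi'''(\bar p)>0,\qquad m_3=\delta^3\big[\bar p^{-2}-(1-\bar p)^{-2}\big]>0 .$$
So for small $\mu$, at $p_B=p_B^*(\mu)$ we have $(K-1)\mathcal B(-\mu)<(K-1)\mathcal B(\mu)\le1$. By continuity, decoding with memory $-\mu$ succeeds at a strictly larger $p_B$. ∎

## Conclusions

On a two-state channel with additive noise and positive transition probabilities, oscillatory memory is worth at least as much as persistent memory of the same strength. This holds for the capacity and for the random-coding exponent, and it complements the fixed-sign ordering of Mushkin and Bar-David. For distinct states the capacities agree only when the states are equally likely and are mirror images, in the sense that $\omega_1$ is symmetric. The inequality comes from the reflection positivity of hidden Markov entropies, which holds for any number of states.

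We have ordered iterative thresholds only for column weight two, equally likely states and weak memory. It remains open whether other regular codes on the GEC prefer oscillatory memory. For asymmetric channels both orders of the information rates occur, and it would be interesting to locate the boundary between them.

## References

[1] E. N. Gilbert, *Bell Syst. Tech. J.* **39** (1960) 1253; E. O. Elliott, *Bell Syst. Tech. J.* **42** (1963) 1977.

[2] D. Blackwell, in *Trans. First Prague Conf. on Information Theory* (1957) 13.

[3] A. J. Goldsmith and P. P. Varaiya, *IEEE Trans. Inf. Theory* **42** (1996) 868.

[4] O. Zuk, E. Domany, I. Kanter and M. Aizenman, *IEEE Signal Process. Lett.* **13** (2006) 517.

[5] Y. Peres and A. Quas, *Entropy rate for hidden Markov chains with rare transitions*, arXiv:1012.2086.

[6] O. Ordentlich, *Novel lower bounds on the entropy rate of binary hidden Markov processes*, arXiv:1601.06453.

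[7] Y. Han and A. Guillén i Fàbregas, *Fixed-memory capacity bounds for the Gilbert–Elliott channel*, Proc. IEEE ISIT (2024).

[8] J. Wouters, M. Fannes, I. Akhalwaya and F. Petruccione, *Classical capacity of a qubit depolarizing channel with memory*, arXiv:0901.2516.

[9] M. Mushkin and I. Bar-David, *IEEE Trans. Inf. Theory* **35** (1989) 1277.

[10] A. W. Eckford, F. R. Kschischang and S. Pasupathy, *IEEE Trans. Inf. Theory* **51** (2005) 3872.

[11] A. W. Eckford, *Ordering finite-state Markov channels by mutual information*, arXiv:0705.1159.

[12] I. Neri and N. S. Skantzos, *Statistical mechanics of LDPC codes on channels with memory*, arXiv:0907.0775.

[13] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, *Commun. Math. Phys.* **62** (1978) 1.

[14] S. Franz and M. Leone, *J. Stat. Phys.* **111** (2003) 535.

[15] A. Montanari, *IEEE Trans. Inf. Theory* **51** (2005) 3221.

[16] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, *Adv. Math.* **333** (2018) 694.

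[17] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968).

[18] A. H. Fan and K.-S. Lau, *J. Math. Anal. Appl.* **231** (1999) 319.

[19] D. J. C. MacKay, *IEEE Trans. Inf. Theory* **45** (1999) 399.

[20] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008), ch. 4.
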